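\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HA}{\texttt{H-AutoEval}}
\newcommand{\RA}{\texttt{R-AutoEval+}}

\title{Prediction-Powered AutoEval in Hindsight:\\ A Finite-Sample Wilks Theorem for Any Number of Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated judge can reduce the number of human labels needed to certify that a model has low risk, provided that one knows how to use the judge's outputs. Methods such as \RA{} learn this online. They depend on the order of the data, pay a regret, and have efficiency guarantees only as the error probability $\delta$ vanishes. In this paper, we show that the use of the judge can instead be fitted in hindsight, on the same labels, with a threshold that does not depend on the number of fitted parameters. The main result is a finite-sample Wilks theorem. For any number of independent nonnegative samples of size at least $n_0$, the nonparametric log-likelihood ratio $\Lambda$ for a weighted sum of the means satisfies $\Pr[(1-3/\sqrt{n_0})\Lambda\ge x]\le e^{-x}$. Only finite means are assumed, and the order $1/\sqrt{n_0}$ of the correction is optimal. The resulting test, \HA{}, is reliable at every sample size and invariant to the data order. Once every judge output has been labeled logarithmically often, it needs at most a universal constant times as many labels as the best test that knows the true distribution, for every $\delta\le1/8$. The ratio tends to one as $\delta\to0$.
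\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

Before an artificial intelligence model is deployed, one would like a certificate that its risk is below a target. Human labels are scarce, while the verdicts of an \emph{autoevaluator}, such as a large language model acting as a judge, are cheap but biased. Prediction-powered inference (\texttt{PPI}) \cite{ppi,ppipp} combines the two, and testing-by-betting \cite{wsr} makes the combination reliable in finite samples \cite{einbinder}.

How much is gained depends on how the judge is used. Park, Zecchin and Simeone \cite{park} introduced \RA{}, which learns a scalar reliance factor by exponential weights. They note that the candidate factors must be fixed in advance, that their efficiency guarantee requires a very small error probability, and that reshuffling the data changes the outcome. All three issues come from learning online. They matter more when there are many parameters to learn, for instance one for each pattern of verdicts from a panel of judges.

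The classical alternative is to fit every parameter in \emph{hindsight} and use a likelihood ratio. By Wilks' theorem and its empirical likelihood version \cite{wilks,owen}, nuisance parameters then cost nothing in the limit of large samples. A finite-sample statement of this kind was recently proved for the mean of \emph{one} sample \cite{ming}, settling a conjecture of Wang and Zhao \cite{wz}. A judge with $K$ possible outputs, however, splits the labels into $K$ samples, and the finite-sample thresholds known to us for the corresponding likelihood ratio grow at least linearly in $K$.

This paper removes the dependence on $K$. The price is a small correction inside each sample, whose optimal order we determine. The proof rests on a modification of empirical likelihood that makes a certain e-value \emph{concave in each observation}. This property allows us to apply the demi-supermartingale argument of \cite{ming}.

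\subsection{Overview of the Main Results}

We adopt the setting of \cite{park}. A model has loss $\ell=\ell(X,Y)\in[0,1]$ and risk $R=\E[\ell]$, and the target is $\alpha\in(0,1)$. We observe $n$ i.i.d.\ labeled pairs and, independently, $N=rn$ i.i.d.\ unlabeled inputs with the same input distribution, where $r$ is a positive integer. A test $T_n\in\{0,1\}$ certifies the model when $T_n=1$. It is \emph{reliable} if
\begin{equation}\label{eq:rel}
\Pr[T_n=1]\le\delta\qquad\text{whenever } R\ge\alpha .
\end{equation}

The autoevaluator assigns to each input a \emph{cell} $C\in\{1,\dots,K\}$ through a fixed map. The cell may be the autoevaluated loss, a rounded score, or the joint output of several judges. We write $P$ for the law of $(C,\ell)$, $p_k=\Pr[C=k]>0$, and $p_{\min}=\min_kp_k$. Nothing is assumed about the relation between $C$ and $\ell$.

\subsubsection{The stratified likelihood ratio}

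Consider $K$ independent samples of nonnegative numbers, or \emph{strata}, with sizes $n_k$, means $m_k$ and empirical distributions $\hat P_k$. Given weights $w_k\ge0$, the log-likelihood ratio for the hypothesis $\sum_kw_km_k\le\theta$ is
\begin{equation}\label{eq:glr}
\Lambda(\theta)=\inf\Big\{\sum_{k=1}^Kn_k\KL(\hat P_k\|Q_k):\ \sum_{k=1}^Kw_k\,\mathrm{mean}(Q_k)\le\theta\Big\},
\end{equation}
where the $Q_k$ range over distributions on $[0,\infty)$ with finite means. With cells as strata, this statistic responds to the variance of the loss \emph{within} cells, which is the benefit of having a judge.

\subsubsection{\HA{}}

The proposed test, \emph{hindsight AutoEval} (\HA{}), uses a corrected form of \eqref{eq:glr} in which the weights are estimated from all inputs. To measure its efficiency, fix $P$ with $R<\alpha$. Let $n_{\min}(\delta,\beta)$ be the smallest integer such that \HA{} has $\Pr[T_n=0]\le\beta$ for all $n\ge n_{\min}(\delta,\beta)$.

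The benchmark $n_\star(\delta,\beta)$ is the smallest $n$ at which \emph{some} test based on the cells and losses has $\Pr[T_n=0]\le\beta$ under $P$, while satisfying \eqref{eq:rel} for every law of $(C,\ell)$. This test may be designed with knowledge of $P$.

\begin{theorem}[Informal]
If every stratum has at least $n_0$ observations, then at the true value of $\theta$, for every $K$ and every $x>0$,
\begin{equation}
\Pr\big[(1-3/\sqrt{n_0})\,\Lambda(\theta)\ge x\big]\le e^{-x},
\end{equation}
and no correction of smaller order than $1/\sqrt{n_0}$ has this property. Furthermore, \HA{} is reliable for all $n$, $N$ and $K$, and for all $\delta,\beta\le1/8$ it satisfies
\begin{equation}\label{eq:oracle}
n_{\min}(\delta,\beta)\le\max\Big\{24\,n_\star(\delta,\beta),\ \Big\lceil\frac{56\log(4K/\beta)}{p_{\min}}\Big\rceil\Big\}.
\end{equation}
The ratio $n_{\min}/n_\star$ tends to $1$ as $\delta\to0$.
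\end{theorem}

For balanced cells, the second term in \eqref{eq:oracle} is of order $K\log K$, however small the gap $\alpha-R$ is. A term of order $K$ is unavoidable (Example~\ref{ex}).

\section{Preliminaries: \RA{} and Betting in Hindsight}

This section recalls the two results that we build on. Other related work is discussed in Appendix~\ref{app:related}.

\subsection{\RA{}}

Let $\hat\ell(C)\in[0,1]$ be the autoevaluated loss, taken to be a function of the cell. For a reliance factor $\rho\in[0,1]$, one labeled point and $r$ unlabeled cells $\tilde C_1,\dots,\tilde C_r$ give the unbiased risk estimate
\[
\ell_\rho=\ell-\rho\,\hat\ell(C)+\frac{\rho}{r}\sum_{j=1}^r\hat\ell(\tilde C_j).
\]
For $0\le\lambda<1/(1+\rho-\alpha)$, the factor $1-\lambda(\ell_\rho-\alpha)$ is an \emph{e-value}: it is nonnegative, and its mean is at most one when $R\ge\alpha$. \RA{} multiplies such factors across the data, with bets $\lambda$ chosen online, and averages the products over a finite grid of $\rho$. The endpoints $\rho=0$ and $\rho=1$ correspond to \texttt{R-Eval} \cite{wsr} and \texttt{R-AutoEval} \cite{einbinder}.

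Let $g_\star(\rho)=\sup_\lambda\E[\log(1-\lambda(\ell_\rho-\alpha))]$. Under regret and moment conditions, \cite[Theorem 3]{park} bounds the expected stopping time by $(1+o(1))\log(1/\delta)/\max_\rho g_\star(\rho)$ as $\delta\to0$, with the maximum taken over the grid.

\subsection{Betting in Hindsight}\label{sec:hind}

For one sample and a fixed sample size, the bet can be optimized after seeing the data.

\begin{theorem}[One-sample inequality {\cite[Theorem 3.3]{ming}}]\label{thm:ming}
If $V_1,\dots,V_n$ are independent and nonnegative with means at most one, then for all $x>0$,
\[
\Pr\Big[\sup_{\lambda\in[0,1]}\sum_{i=1}^n\log(1-\lambda+\lambda V_i)\ge x\Big]\le e^{-x}.
\]
\end{theorem}

By duality \cite{honda,ming}, this is the bound $\Pr[\Lambda\ge x]\le e^{-x}$ for $K=1$. Applying it to each stratum shows that $\Lambda$ is stochastically smaller than a $\mathrm{Gamma}(K,1)$ variable. The resulting threshold exceeds $K-1$ for every $\delta\le1/2$.

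\section{\HA{}: AutoEval with a Dimension-Free Threshold}

We first correct the likelihood ratio and prove the Wilks theorem. We then define \HA{} and establish its reliability and efficiency.

\subsection{Corrected Likelihood and E-Values}

Empirical likelihood places mass $q_i/n$ on the $i$-th of $n$ observations at the cost $-\sum_i\log q_i$. We modify this cost. For $n\ge1$, set
\begin{equation}\label{eq:B}
B_n=\frac{n}{1+\sqrt{n-1}},\qquad \gamma_n=\Big(1-\frac1{B_n}\Big)^2 .
\end{equation}
Since $B_n\ge\max\{1,\sqrt{n/2}\}$, we have $\gamma_n\ge1-3/\sqrt n$. On the set $\mathcal Q_n=\{q\in(0,B_n]^n:\sum_iq_i\le n\}$, define
\begin{equation}\label{eq:D}
D_n(q)=\sum_{i=1}^nd_n(q_i),\qquad d_n(t)=-\log t+\frac{2(t-1)}{B_n}-\frac{t^2-1}{2B_n^2}.
\end{equation}
Any mass left over is placed at zero. When none is left over,
\[
D_n(q)=-\sum_i\log q_i-\frac{1}{2B_n^2}\sum_i(q_i-1)^2 .
\]
Near uniform weights, the cost is thus multiplied by $1-B_n^{-2}=1-(1+o(1))/n$. This is essentially Bessel's correction, whose need with many small samples goes back to Neyman and Scott \cite{ns}.

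For $v\in[0,\infty)^n$, let
\begin{equation}\label{eq:F}
F_n(v)=\exp\Big(\min_{q\in\mathcal Q_n}\Big\{\frac1n\sum_{i=1}^nq_iv_i+D_n(q)\Big\}\Big).
\end{equation}
The constants in \eqref{eq:B} are chosen to make the next statement true.

\begin{lemma}[Separate concavity]\label{lem:concave}
The function $F_n$ is nondecreasing and concave in each coordinate.
\end{lemma}
\begin{proof}See Appendix~\ref{app:concave}.\end{proof}

To see the use of this property, let $z_1,\dots,z_n\ge0$ be independent with mean $m$, and let $u\ge0$. Jensen's inequality, applied one coordinate at a time, gives $\E[F_n(uz)]\le F_n(um,\dots,um)\le e^{um}$. Hence $e^{-um}F_n(uz)$ is an e-value, although its weights were fitted to the same data. Such e-values can be multiplied across any number of strata. The next theorem shows that $u$ can be fitted as well.

We say that the strata $z_k=(z_{k1},\dots,z_{kn_k})$ follow the \emph{sampling model} if they are independent, and each of them is either
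\begin{itemize}
\item an i.i.d.\ sample from a distribution on $[0,\infty)$ with finite mean $m_k$, or
\item a uniform sample without replacement from a finite population of nonnegative numbers with mean $m_k$.
\end{itemize}
Write $\mu_k(q)=n_k^{-1}\sum_iq_iz_{ki}$ for the reweighted mean. For an empty stratum, we set $\mu_k=0$, $D_0=0$, $F_0=1$ and $\gamma_0=0$.

\begin{theorem}[Finite-sample Wilks theorem]\label{thm:wilks}
Under the sampling model, let $w_k\ge0$ and $\theta=\sum_kw_km_k$. Define
\begin{equation}\label{eq:L}
L(\theta)=\inf\Big\{\sum_{k=1}^KD_{n_k}(q_k):\ q_k\in\mathcal Q_{n_k},\ \sum_{k=1}^Kw_k\mu_k(q_k)\le\theta\Big\}.
\end{equation}
Then, for all $K$, all $n_1,\dots,n_K$ and all $x>0$,
\begin{equation}
\Pr[L(\theta)\ge x]\le e^{-x}.
\end{equation}
Moreover, $L(\theta)\ge\Lambda^\gamma(\theta)$, where $\Lambda^\gamma$ is the statistic \eqref{eq:glr} with each factor $n_k$ replaced by $\gamma_{n_k}n_k$.
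\end{theorem}
\begin{proof}See Appendix~\ref{app:wilks}.\end{proof}

For data in $[0,1]$, negative weights are handled by replacing $z_{ki}$ with $1-z_{ki}$, so the theorem covers every linear contrast of the means. It also implies an empirical Bernstein bound with no union bound over strata or variances.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:wilks}, suppose that $z_{ki}\in[0,1]$, $w_k>0$ and $n_k\ge3$. Let $\bar z_k$ and $\hat\sigma_k^2$ be the mean and variance of $\hat P_k$. With probability at least $1-\delta$,
\[
\theta\ \ge\ \sum_kw_k\bar z_k-\sqrt{2\log(1/\delta)\sum_k\frac{w_k^2\hat\sigma_k^2}{\gamma_{n_k}n_k}}-\log(1/\delta)\max_k\frac{w_k}{\gamma_{n_k}n_k}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:wilks}.\end{proof}

\subsection{Reliability Guarantees}

Set $Z=(1-\ell)/(1-\alpha)$, so that $R\ge\alpha$ is equivalent to $\E[Z]\le1$. Let $M=n+N$, and let $M_k$ be the number of inputs in cell $k$, labeled or not. Of these, $n_k$ are labeled, and their values of $Z$ form the stratum $z_k$.

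Suppose first that the target is the average loss on a fixed benchmark of $M$ inputs, of which a uniformly random subset is labeled. Given the counts $n_k$, the sampling model holds. Since $L$ is nonincreasing in $\theta$, Theorem~\ref{thm:wilks} with $w_k=M_k/M$ shows that certifying when $L(1)\ge\log(1/\delta)$ is reliable.

In the setting of \cite{park}, the target is the population risk, and the probabilities $p_k$ are unknown. For $\lambda\in[0,1)$, define
\begin{equation}\label{eq:E}
\log E(\lambda)=\sum_{k=1}^K\min_{q\in\mathcal Q_{n_k}}\Big\{M_k\log\big(1-\lambda+\lambda\mu_k(q)\big)+D_{n_k}(q)\Big\}.
\end{equation}
This quantity bets on all $M$ inputs. It imputes the least favorable mean in each cell, after charging for the distance of that mean from the human labels. \HA{} outputs
\begin{equation}\label{eq:test}
T_n=\mathbf 1\{W\ge x_\delta\},\qquad W=\sup_{\lambda\in[0,1)}\log E(\lambda),
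\end{equation}
where $x_\delta>0$ solves $(1+x_\delta)e^{-x_\delta}=\delta$. For example, $x_{0.1}\approx3.89$, and $x_\delta/\log(1/\delta)\to1$ as $\delta\to0$. Given the cells, the test has no tuning parameters and does not depend on the data order. Appendix~\ref{app:algo} explains how to compute it.

\begin{theorem}[Reliability of \HA{}]\label{thm:rel}
If $R\ge\alpha$, then $\E[E(\lambda)]\le1$ for each $\lambda\in[0,1)$, and
\begin{equation}
\Pr[W\ge x]\le(1+x)e^{-x}\qquad\text{for all }x>0 .
\end{equation}
In particular, the test \eqref{eq:test} satisfies \eqref{eq:rel} for all $n$, $N$ and $K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rel}.\end{proof}

\subsection{Sample Efficiency Guarantees}

\subsubsection{Comparison with the best use of the judge in hindsight}

Let $\pi=n/M$. A \emph{prediction-powered bet} is a pair $e=(e_1,e_2)$ of payoffs, for labeled and unlabeled points respectively, of the form
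\begin{equation}\label{eq:bet}
e_1(k,z)=\nu_k+\frac{\lambda z}{\pi},\qquad e_2(k)=\eta_k,\qquad \pi\nu_k+(1-\pi)\eta_k=1-\lambda,
\end{equation}
with $\lambda\in[0,1)$, $\nu_k\ge0$ and $\eta_k>0$. Writing $\eta_k=1-\lambda+\lambda h_k$ gives $e_1=1-\lambda+\lambda(h_k+(z-h_k)/\pi)$. These are the prediction-powered e-values of \cite{csillag}, with a free prediction $h_k$ in each cell.

If all $n_k\ge1$, set $\omega_k=\pi M_k/n_k$ and define the post-stratified log-wealth
\begin{equation}
G(e)=\sum_{k=1}^K\Big(\omega_k\sum_{i=1}^{n_k}\log e_1(k,z_{ki})+(1-\pi)M_k\log e_2(k)\Big).
\end{equation}

\begin{lemma}[No additive regret]\label{lem:regret}
On every data set with all $n_k\ge1$,
\[
W\ge\kappa\,\sup_eG(e),\qquad\text{where }\ \kappa=\min_k\frac{\gamma_{n_k}}{\omega_k}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

The factor $\kappa$ is close to one, with high probability, once $np_{\min}$ is large compared with $\log(2K)$. This bound takes the place of the additive regret bound in \cite[Lemma 1]{park}.

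\subsubsection{Sample complexity of \HA{}}

For $t>0$, let
\[
\mathsf D_t(P\|Q)=-\frac{1+t}{t}\log\int(\mathrm dP)^{1/(1+t)}(\mathrm dQ)^{t/(1+t)}
\]
be the R\'enyi divergence of order $1/(1+t)$, and let $\mathsf D_0=\KL$. Define the information per human label as
\begin{equation}\label{eq:I}
I_t=\inf_{Q:\ \E_Q[\ell]\ge\alpha}\big\{\mathsf D_t(P\|Q)+r\,\mathsf D_t(P_C\|Q_C)\big\},
\end{equation}
where $Q$ is a law of $(C,\ell)$ and the subscript $C$ denotes the marginal law of the cell.

\begin{theorem}[Sample complexity of \HA{}]\label{thm:eff}
Suppose that $R<\alpha$.
\begin{enumerate}
\item[(a)] If $\varepsilon\in(0,1/4]$ and $np_{\min}\ge12/\varepsilon^2$, then for every $t>0$,
\begin{equation}\label{eq:power}
\Pr[T_n=0]\le2Ke^{-\varepsilon^2np_{\min}/3}+\exp\Big(-t\Big[(1-2\varepsilon)nI_t-\frac{x_\delta}{1-\varepsilon}\Big]\Big).
\end{equation}
\item[(b)] The inequality \eqref{eq:oracle} holds for all $\delta,\beta\in(0,1/8]$.
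\item[(c)] For every $\beta\in(0,1)$,
\[
\lim_{\delta\to0^+}\frac{n_{\min}(\delta,\beta)}{\log(1/\delta)}=\lim_{\delta\to0^+}\frac{n_\star(\delta,\beta)}{\log(1/\delta)}=\frac1{I_0}\le\frac1{\sup_{\rho\in[0,1]}g_\star(\rho)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

Part (b) applies at the level $\delta=0.1$ used in the experiments of \cite{park}. Its benchmark includes \texttt{R-Eval}, \texttt{R-AutoEval} and \RA{}, with any grid and any betting strategy.

\section{Sharpness Results}

The correction in Theorem~\ref{thm:wilks} satisfies $1-\gamma_n=(2+o(1))/\sqrt n$. Bessel's correction would suggest that order $1/n$ suffices for the ordinary likelihood ratio \eqref{eq:glr}. It does not.

\begin{theorem}[Necessity of the correction]\label{thm:sharp}
Fix $n_0\ge1$ and $\gamma\in(0,1)$. Suppose that $\Pr[\gamma\Lambda(\theta)\ge x]\le e^{-x}$ for all $x>0$, all $K$, and all equally weighted i.i.d.\ $\mathrm{Bernoulli}(\theta)$ strata of size $n_0$. Then
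\[
1-\gamma\ \ge\ \frac{e^{-1/2-1/\sqrt{n_0}}}{\sqrt{n_0}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

In particular, Theorem~\ref{thm:ming} does not extend to many samples without a correction. The next example shows the gain from a dimension-free threshold, and that the second term of \eqref{eq:oracle} cannot be dropped.

\begin{example}\label{ex}
Take $\alpha=1/2$, $\delta=\beta=1/8$, and $K$ equiprobable cells, with $K\ge16$ an even square. Let the loss be a binary function $\ell=f(C)$ that equals one on $(1/2-\Delta)K$ cells, and let $r=1/\Delta$. A test that knows $f$ needs few labels: $n_\star\le17/\Delta$.

\emph{(i) Let $\Delta=1/K$.} By \eqref{eq:oracle}, \HA{} needs $O(K\log K)$ labels without knowing $f$. Any test that ignores the cells needs $\Omega(K^2)$ labels. So does the likelihood ratio with the Gamma threshold of Sec.~\ref{sec:hind}, even when the cell probabilities are known.

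\emph{(ii) Let $\Delta=1/\sqrt K$.} Then $n_\star\le17\sqrt K$, but a reliable test that has power at least $7/8$ for every such $f$ needs $n\ge K/6$.

These claims are verified in Appendix~\ref{app:sharp}.
\end{example}

\section{Conclusion and Further Discussions}

After a correction of optimal order, the nonparametric likelihood ratio for a stratified mean has an exponential tail that is uniform in the number of strata. For autoevaluation, this means that a judge can be recalibrated on the same labels that are used for the test. The resulting procedure is reliable and order-invariant, and it competes with an oracle at practical reliability levels.

The results have four limitations. (\emph{i}) They concern a fixed sample size and do not allow optional stopping. (\emph{ii}) For the population risk, the cell map must be chosen independently of the test data, and the efficiency bound deteriorates if some cells are very rare. (\emph{iii}) We do not know whether the factor $1+x$ in Theorem~\ref{thm:rel} can be removed. (\emph{iv}) At fixed $\delta$, optimality holds up to a constant. We do not claim an improvement over \RA{} at every sample size, and we report no experiments.

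\appendix

\section{Further Related Work}\label{app:related}

\textbf{Exact tests for one mean.} The closest work is \cite{ming}. Its proof treats elementary symmetric polynomials as demi-supermartingales, and the stopping argument in Lemma~\ref{lem:max} below is a continuous-parameter version of theirs. That paper also allows heterogeneous means. It then uses one bet for all observations, so it does not remove the variance between strata. Leave-one-out arguments give another proof of the one-sample inequality \cite{zd} and other order-invariant tests \cite{loot}. Gaussian efficiency for one bounded mean is studied in \cite{mtr}, and empirical Bernstein bounds are given in \cite{mp}.

\textbf{Stratified inference.} Multi-sample empirical likelihood \cite{owen}, Bartlett corrections \cite{dhr} and stratified \texttt{PPI} \cite{fisch} have asymptotic guarantees. The idea of stratifying on a judge's output appears in \cite{fisch}. The union-of-intersections tests of \cite{spertus} are exact and sequential, and they use predictable bets in each stratum.

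\textbf{Learning the use of a judge.} Predictors refitted on past data give valid sequential tests \cite{zc,csillag}, and \cite{sold} derives labeling designs that are optimal as $\delta\to0$ among tests based on prediction-powered estimates. These methods depend on the data order, and we claim no lower bound against them. Lemma~\ref{lem:dual} adapts the duality of \cite{lrr} to two data sources. The comparison with an oracle through a R\'enyi divergence of tuned order follows the approach used for simple hypotheses \cite{pjl}.

\section{Algorithm}\label{app:algo}

Fix $\lambda\in(0,1)$ and a cell with $n_k\ge1$, and write $B=B_{n_k}$. For $a\ge0$, the minimizer of $at+d_{n_k}(t)$ over $t\in(0,B]$ solves $(1-t/B)^2/t=a$. It equals
\begin{equation}\label{eq:phi}
\phi(a)=\frac{4}{\big(\sqrt a+\sqrt{a+4/B}\big)^2}.
\end{equation}
The term of this cell in \eqref{eq:E} is obtained as follows.
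\begin{enumerate}
\item For $u\ge0$, set $q_i(u)=\phi(\zeta+uz_{ki}/n_k)$, where $\zeta\ge0$ is the smallest value with $\sum_iq_i(u)\le n_k$. These weights attain the minimum in $F_{n_k}(uz_k)$.
\item Solve $u\big(\mu_k(q(u))+(1-\lambda)/\lambda\big)=M_k$ by bisection, and evaluate the objective in \eqref{eq:E} at $q(u)$.
\end{enumerate}

To justify step 2, substitute $M_k\log y=\min_{u>0}\{uy-M_k-M_k\log(u/M_k)\}$, with $y=\mu_k(q)+(1-\lambda)/\lambda$, and minimize over $q$ first. The equation in step 2 is the stationarity condition in $u$. It has a unique solution because
\[
u\,\mu_k(q(u))=\sum_i\big((1-q_i/B)^2-\zeta q_i\big)
\]
is nondecreasing in $u$. Indeed, $\zeta$ is nonincreasing in $u$. While $\zeta>0$, the weights sum to $n_k$, and raising $u$ moves mass from smaller to larger weights, so $\sum_iq_i^2$ does not decrease. Once $\zeta=0$, every $q_i$ is nonincreasing.

The remaining maximization is over the scalar $\lambda$. An inexact search can only lower $W$, so it preserves reliability.

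\section{Proofs}

\subsection{Useful Properties}\label{app:useful}

We drop the index $n$ from $B_n$, $\gamma_n$, $d_n$, $D_n$ and $F_n$. On $(0,B]$,
\begin{equation}\label{eq:dd}
d'(t)=-\frac{(1-t/B)^2}{t},\qquad d''(t)=\frac1{t^2}-\frac1{B^2}.
\end{equation}
The derivative of $d(t)+\gamma\log t$ is $(\gamma-(1-t/B)^2)/t$, which is negative on $(0,1)$ and nonnegative on $[1,B]$. As $d(1)=0$, we get $d(t)\ge-\gamma\log t$. Together with the AM--GM inequality, this gives
\begin{equation}\label{eq:Dlower}
D(q)\ge-\gamma\sum_i\log q_i,\qquad -\sum_i\log q_i\ge0\qquad(q\in\mathcal Q_n).
\end{equation}
In particular $F(0)=1$, with minimizer $q=(1,\dots,1)$.

The objective in \eqref{eq:F} is strictly convex in $q$ and diverges as any $q_i\to0$. Its minimizer $q(v)$ is therefore unique and continuous in $v$. By Danskin's theorem, $F$ is continuously differentiable, with
\begin{equation}\label{eq:grad}
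\partial_iF(v)=\frac{q_i(v)}{n}F(v).
\end{equation}
If $v_i<v_j$, then $q_i(v)\ge q_j(v)$, since otherwise swapping the two weights would lower the objective.

Finally, let $\hat P$ be the empirical law of $z_1,\dots,z_n\ge0$, and let $Q$ be a law on $[0,\infty)$ with mean $\mu$. For all $\nu,u\ge0$,
\begin{equation}\label{eq:dv}
n\KL(\hat P\|Q)\ge\sum_i\log(\nu+uz_i)-n(\nu+u\mu-1).
\end{equation}
This follows by averaging $\log a\le a-1$ under $\hat P$, with $a=(\nu+uz)Q(\{z\})/\hat P(\{z\})$.

\subsection{Proof of Lemma~\ref{lem:concave}}\label{app:concave}

Monotonicity follows from \eqref{eq:grad}. For concavity, fix $i$ and the coordinates $v_j$, $j\ne i$. We will write $F$ as an infimum of affine functions of $v_i$.

\textbf{The cost of the other weights.} Suppose that $n\ge2$. For $y>0$, let
\[
J(y)=\min\Big\{\sum_{j\ne i}\Big(\frac{q_jv_j}{n}+d(q_j)\Big):\ q_j\in(0,B],\ \sum_{j\ne i}q_j\le y\Big\}.
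\]
With $\phi$ as in \eqref{eq:phi}, put $\sigma(\zeta)=\sum_{j\ne i}\phi(\zeta+v_j/n)$. This function is continuous on $[0,\infty)$ and decreases strictly to zero. The Lagrange multiplier of the constraint is unique. It equals $\zeta(y)=\sigma^{-1}(y)$ if $y<\sigma(0)$, and $\zeta(y)=0$ otherwise. Hence $J'(y)=-\zeta(y)$.

For $a>0$, \eqref{eq:dd} gives $-\phi'(a)=1/d''(\phi(a))\ge\phi(a)^2$. So if $y\ge n-B$ and $\zeta(y)>0$, the Cauchy--Schwarz inequality yields
\[
-\sigma'(\zeta(y))\ \ge\ \sum_{j\ne i}\phi\big(\zeta(y)+v_j/n\big)^2\ \ge\ \frac{y^2}{n-1}\ \ge\ \frac{(n-B)^2}{n-1}=B^2,
\]
where the last step is the definition \eqref{eq:B}. The continuous function $\zeta(\cdot)$ is therefore $B^{-2}$-Lipschitz on $[n-B,\infty)$. For $n=1$, the same conclusions hold with $J=\zeta=0$.

\textbf{An affine representation.} For $t\in(0,B]$, set $U(t)=d(t)+\log t+J(n-t)$. Then
\[
U'(t)=\frac2B-\frac t{B^2}+\zeta(n-t).
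\]
By the Lipschitz bound, $U'$ is nonincreasing. Also, $U'\ge1/B$. Thus $U$ is the infimum of its tangent lines $a+bt$, all of which have slope $b\ge1/B$. Minimizing in \eqref{eq:F} over the other weights first, and over $t=q_i$ last, gives
\[
F(v)=\min_{0<t\le B}\frac{e^{tv_i/n+U(t)}}{t}
=\inf_{(a,b)}\ \min_{0<t\le B}\frac{e^{a+t(b+v_i/n)}}{t}
=\inf_{(a,b)}e^{a+1}\Big(b+\frac{v_i}{n}\Big).
\]
In the last step, the minimizer $t=1/(b+v_i/n)$ lies in $(0,B]$ because $b\ge1/B$. The pairs $(a,b)$ do not depend on $v_i$, so $F$ is concave in $v_i$. \qed

\subsection{Proofs of Theorem~\ref{thm:wilks} and Corollary~\ref{cor}}\label{app:wilks}

\subsubsection{A maximal inequality}

\begin{lemma}\label{lem:max}
Assume the sampling model. Let $0<s_0\le\infty$, and let each $u_k:[0,s_0)\to[0,\infty)$ be deterministic, continuously differentiable and nondecreasing, with $u_k(0)=0$. Set
\[
S_s=\prod_{k=1}^Ke^{-u_k(s)m_k}F_{n_k}\big(u_k(s)z_k\big).
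\]
Then $\E[S_s]\le1$ for every $s$, and $\Pr[\sup_sS_s\ge c]\le1/c$ for every $c>0$.
\end{lemma}

\begin{proof}
Let $q_k$ be the minimizer in $F_{n_k}(u_k(s)z_k)$, and put $\psi_{ki}=S_sq_{ki}/n_k$. By \eqref{eq:grad}, $\sum_iq_{ki}\le n_k$ and $m_k\ge0$,
\begin{equation}\label{eq:deriv}
\frac{\mathrm dS_s}{\mathrm ds}=\sum_ku_k'(s)\,S_s\big(\mu_k(q_k)-m_k\big)\le\sum_ku_k'(s)\sum_i\psi_{ki}\,(z_{ki}-m_k).
\end{equation}
The coefficient $\psi_{ki}$ equals $(\partial_iF_{n_k})(u_k(s)z_k)$ times a positive factor that does not involve $z_{ki}$. By Lemma~\ref{lem:concave}, it is \emph{nonincreasing in $z_{ki}$}.

Separate concavity and \eqref{eq:grad} also give $F(v)\le\prod_j(1+v_j)$ and $\partial_iF(v)\le\prod_{j\ne i}(1+v_j)$. On compact intervals of $s$, all terms of \eqref{eq:deriv} are thus dominated by a constant times $\prod_{k,i}(1+z_{ki})$, which is integrable.

\textbf{Negative drift.} Let $g$ be a $[0,1]$-valued function of the data that is nonincreasing in each observation. We claim that, for each $k$,
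\begin{equation}\label{eq:drift}
\E\Big[g\sum_i\psi_{ki}(z_{ki}-m_k)\Big]\le0 .
\end{equation}
Condition on all draws other than the $i$-th draw of stratum $k$, and let $\bar m_{ki}$ be the conditional mean of $z_{ki}$. A random variable has nonpositive covariance with a nonincreasing function of itself. Therefore
\begin{equation}\label{eq:cheb}
\E[g\,\psi_{ki}(z_{ki}-\bar m_{ki})]\le0 .
\end{equation}
For an i.i.d.\ stratum, $\bar m_{ki}=m_k$, and \eqref{eq:drift} follows.

For sampling without replacement from a population of size $N_k$, with sample mean $\bar z_k$, we have
\[
(N_k-n_k+1)(z_{ki}-\bar m_{ki})=(N_k-n_k)(z_{ki}-m_k)+n_k(\bar z_k-m_k).
\]
The sequences $(\psi_{ki})_i$ and $(z_{ki})_i$ are oppositely ordered by Appendix~\ref{app:useful}. Chebyshev's sum inequality gives $\sum_i\psi_{ki}\bar z_k\ge\sum_i\psi_{ki}z_{ki}$, and hence
\[
(N_k-n_k+1)\sum_i\psi_{ki}(z_{ki}-\bar m_{ki})\ \ge\ N_k\sum_i\psi_{ki}(z_{ki}-m_k).
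\]
So \eqref{eq:cheb} implies \eqref{eq:drift} in this case too.

\textbf{Stopping.} We have $S_0=1$. Taking $g=1$ and integrating \eqref{eq:deriv} gives $\E[S_s]\le1$.

For $c'>1$, let $\tau=\inf\{s:S_s\ge c'\}$. Each $S_a$ is nondecreasing in every observation. So $g_a=\mathbf 1\{\tau>a\}=\mathbf 1\{\max_{a'\le a}S_{a'}<c'\}$ is nonincreasing in every observation. By Fubini's theorem, \eqref{eq:deriv} and \eqref{eq:drift},
\[
c'\Pr[\tau\le s]\le\E[S_{\tau\wedge s}]=1+\int_0^s\E\Big[g_a\frac{\mathrm dS_a}{\mathrm da}\Big]\mathrm da\le1 .
\]
For $c>1$, let $s\uparrow s_0$ and then $c'\uparrow c$. For $c\le1$ the claim is trivial.
\end{proof}

\subsubsection{Full proofs}

\textbf{Theorem~\ref{thm:wilks}.} If $\theta=0$, all observations with $w_k>0$ vanish almost surely, and $L(\theta)=0$. If $\theta>0$, the convex program \eqref{eq:L} is strictly feasible, as one sees by taking all $q_{ki}$ small. Strong duality gives
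\[
L(\theta)=\sup_{s\ge0}\Big\{\sum_k\log F_{n_k}(sw_kz_k)-s\theta\Big\}=\sup_{s\ge0}\log S_s,
\]
with $u_k(s)=sw_k$. Lemma~\ref{lem:max} yields the tail bound.

Next, take any feasible $(q_k)$ in \eqref{eq:L}. Let $Q_k$ place mass $q_{ki}/n_k$ at $z_{ki}$ and the remaining mass at zero. Then $(Q_k)$ is feasible in \eqref{eq:glr}, and data processing gives $n_k\KL(\hat P_k\|Q_k)\le-\sum_i\log q_{ki}$. With \eqref{eq:Dlower}, this proves $\Lambda^\gamma(\theta)\le L(\theta)$. \qed

\medskip\noindent
\textbf{Corollary~\ref{cor}.} Write
\[
\tilde n_k=\gamma_{n_k}n_k,\qquad \hat\theta=\sum_kw_k\bar z_k,\qquad V=\sum_k\frac{w_k^2\hat\sigma_k^2}{\tilde n_k},\qquad b=\max_k\frac{w_k}{\tilde n_k}.
\]
For $0\le s<1/b$, apply \eqref{eq:dv} to stratum $k$ with $u=sw_k/\tilde n_k\le sb$ and $\nu=1-u\bar z_k$. Since $\log(1+a)\ge a-a^2/(2(1-sb))$ for $a\ge-sb$,
\[
\KL(\hat P_k\|Q_k)\ge u\big(\bar z_k-\mathrm{mean}(Q_k)\big)-\frac{u^2\hat\sigma_k^2}{2(1-sb)} .
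\]
Multiplying by $\tilde n_k$ and summing gives $\Lambda^\gamma(\theta)\ge s(\hat\theta-\theta)-s^2V/(2(1-sb))$. For $x>0$,
\[
\inf_{0<s<1/b}\Big\{\frac xs+\frac{sV}{2(1-sb)}\Big\}=\sqrt{2Vx}+bx .
\]
So $\hat\theta-\theta>\sqrt{2Vx}+bx$ implies $\Lambda^\gamma(\theta)\ge x$. Apply Theorem~\ref{thm:wilks} with $x=\log(1/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:rel}}\label{app:rel}

Let $m_k=\E[Z\mid C=k]$, and condition on the cells $C_1,\dots,C_M$ of all inputs. The strata then follow the i.i.d.\ sampling model. By concavity of the logarithm,
\[
M_k\log(1-\lambda+\lambda\mu)\le M_k\log(1-\lambda+\lambda m_k)+u_k(\lambda)(\mu-m_k),
\qquad u_k(\lambda)=\frac{M_k\lambda}{1-\lambda+\lambda m_k}.
\]
The functions $u_k$ satisfy the conditions of Lemma~\ref{lem:max} on $[0,1)$. Substituting in \eqref{eq:E} gives
\[
E(\lambda)\le b(\lambda)\,S_\lambda,\qquad b(\lambda)=\prod_{j=1}^M(1-\lambda+\lambda m_{C_j}).
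\]
The variables $m_{C_j}$ are i.i.d.\ and nonnegative, with mean $\E[Z]\le1$. Hence $\E[E(\lambda)]\le\E[b(\lambda)]\le1$.

Let $A=\sup_\lambda\log b(\lambda)\ge0$, which depends only on the cells. Theorem~\ref{thm:ming} gives $\Pr[A\ge a]\le e^{-a}$. Applying Lemma~\ref{lem:max} conditionally on the cells,
\[
\Pr[W\ge x]\le\E\big[\min\{1,e^{A-x}\}\big]=e^{-x}\Big(1+\int_0^xe^a\Pr[A>a]\,\mathrm da\Big)\le(1+x)e^{-x}.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Since $\sum_kn_k\omega_k=n$, some $\omega_k$ is at least one, so $\kappa\le1$. Fix a bet $e$ with parameter $\lambda$ and $G(e)>-\infty$. Fix also a cell $k$ and $q\in\mathcal Q_{n_k}$, and write $\mu=\mu_k(q)$.

By \eqref{eq:bet}, $\pi e_1(k,\mu)+(1-\pi)e_2(k)=1-\lambda+\lambda\mu$. Using concavity twice,
\[
\log(1-\kappa\lambda+\kappa\lambda\mu)\ge\kappa\log(1-\lambda+\lambda\mu)\ge\kappa\big(\pi\log e_1(k,\mu)+(1-\pi)\log e_2(k)\big).
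\]
Since $\nu_k\ge0$ and $\sum_iq_i\le n_k$,
\[
\log e_1(k,\mu)\ge\log\Big(\frac1{n_k}\sum_iq_ie_1(k,z_{ki})\Big)\ge\frac1{n_k}\sum_i\big(\log q_i+\log e_1(k,z_{ki})\big).
\]
Finally, \eqref{eq:Dlower} gives $D_{n_k}(q)\ge-\kappa\omega_k\sum_i\log q_i$. When these bounds are combined, the terms $\log q_i$ cancel, leaving
\[
M_k\log(1-\kappa\lambda+\kappa\lambda\mu)+D_{n_k}(q)\ge\kappa\Big(\omega_k\sum_i\log e_1(k,z_{ki})+(1-\pi)M_k\log e_2(k)\Big).
\]
Minimizing over $q$ and summing over $k$ gives $W\ge\log E(\kappa\lambda)\ge\kappa G(e)$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

\subsubsection{A bet that attains the information bound}

We identify laws of $(C,\ell)$ with laws of $(C,Z)$.

\begin{lemma}\label{lem:dual}
For every $t>0$, there is a bet \eqref{eq:bet} such that $A_1=\E_P[e_1^{-t}]$ and $A_2=\E_P[e_2^{-t}]$ satisfy $A_1A_2^r\le e^{-tI_t}$.
\end{lemma}

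\begin{proof}
Allow also $\lambda=1$ and $\eta_k=0$ in \eqref{eq:bet}, so that the parameter set is compact and convex. The function $\pi\log A_1+(1-\pi)\log A_2$ is lower semicontinuous and bounded below, and it vanishes at $e_1=e_2=1$. Let $e$ be a minimizer. Then $A_1,A_2<\infty$, so all $\eta_k>0$ and $\lambda<1$.

Define the measures $Q_1=e_1^{-t-1}P/A_1$ and $Q_2=e_2^{-t-1}P_C/A_2$. Differentiating along the segment from $e$ to any other feasible pair $e'$ gives
\begin{equation}\label{eq:foc}
\pi\int e_1'\,\mathrm dQ_1+(1-\pi)\int e_2'\,\mathrm dQ_2\le1 .
\end{equation}
The derivative passes under the expectation by monotone convergence, since $y\mapsto y^{-t}$ is convex and both expectations are finite at the midpoint of the segment.

Taking $\lambda'=1$ in \eqref{eq:foc} gives $\int z\,\mathrm dQ_1\le1$. Next take $\lambda'=0$, and in each cell let $(\nu_k',\eta_k')$ be either $(1/\pi,0)$ or $(0,1/(1-\pi))$. This gives
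\[
\sum_k\max\{Q_1(C=k),\,Q_2(k)\}\le1 .
\]
We can therefore add atoms at $z=0$ to $Q_1$ and obtain a probability law $Q$ with $Q\ge Q_1$, $Q_C\ge Q_2$ and $\E_Q[Z]\le1$. This law is feasible in \eqref{eq:I}. Moreover,
\[
\int(\mathrm dP)^{1/(1+t)}(\mathrm dQ)^{t/(1+t)}\ge\E_P\Big[\big(e_1^{-t-1}/A_1\big)^{t/(1+t)}\Big]=A_1^{1/(1+t)},
\]
so $t\,\mathsf D_t(P\|Q)\le-\log A_1$. In the same way, $t\,\mathsf D_t(P_C\|Q_C)\le-\log A_2$. Hence $tI_t\le-\log(A_1A_2^r)$.
\end{proof}

\subsubsection{Full proof}

\textbf{Part (a).} Let $\mathcal G$ be the event that $n_k\ge(1-\varepsilon)np_k$ and $M_k\le(1+\varepsilon)Mp_k$ for all $k$. The multiplicative Chernoff bounds give $\Pr[\mathcal G^c]\le2Ke^{-\varepsilon^2np_{\min}/3}$.

On $\mathcal G$, we have $\omega_k\le\omega:=(1+\varepsilon)/(1-\varepsilon)$. We also have $n_k\ge9/\varepsilon^2$, and so $\gamma_{n_k}\ge1-\varepsilon$. Thus $\kappa\ge(1-\varepsilon)/\omega$. Take the bet $e$ of Lemma~\ref{lem:dual}. By Lemma~\ref{lem:regret} and Markov's inequality,
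\begin{equation}\label{eq:markov}
\Pr[T_n=0,\ \mathcal G]\le\Pr\Big[\frac{G(e)}{\omega}<\frac{x_\delta}{1-\varepsilon},\ \mathcal G\Big]\le e^{tx_\delta/(1-\varepsilon)}\,\E\big[\mathbf 1_{\mathcal G}\,e^{-tG(e)/\omega}\big].
\end{equation}
Put $a_k=\E[e_1^{-t}\mid C=k]$ and $b_k=\eta_k^{-t}$. Condition on the cells, and suppose that $\mathcal G$ holds. Since $\omega_k/\omega\le1$, Jensen's inequality bounds the factor of each label in cell $k$ by $a_k^{\omega_k/\omega}$. As $n_k\omega_k=\pi M_k$,
\[
\E\big[e^{-tG(e)/\omega}\mid C_1,\dots,C_M\big]\le\prod_k\big(a_k^\pi b_k^{1-\pi}\big)^{M_k/\omega}.
\]
The counts $(M_k)$ are multinomial. By Jensen's and H\"older's inequalities, the mean of the right side is
\[
\Big(\sum_kp_k\big(a_k^\pi b_k^{1-\pi}\big)^{1/\omega}\Big)^M\le\big(A_1^\pi A_2^{1-\pi}\big)^{M/\omega}=(A_1A_2^r)^{n/\omega}\le e^{-tnI_t/\omega}.
\]
Substituting in \eqref{eq:markov} and using $1/\omega\ge1-2\varepsilon$ proves \eqref{eq:power}.

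\medskip\noindent
\textbf{Part (b).} Write $l_1=\log(1/\delta)$ and $l_2=\log(1/\beta)$, both at least $3\log2$, and choose $t=l_2/l_1$. Consider a reliable test with $n_\star$ labels and power at least $1-\beta$ under $P$. For any $Q$ feasible in \eqref{eq:I}, tensorization and data processing give
\[
\exp\Big(-\frac{t\,n_\star}{1+t}\big[\mathsf D_t(P\|Q)+r\,\mathsf D_t(P_C\|Q_C)\big]\Big)\le\delta^{t/(1+t)}+\beta^{1/(1+t)}=2\delta^{t/(1+t)} .
\]
Therefore
\[
n_\star I_t\ \ge\ l_1\Big(1-\frac{\log2}{l_1}-\frac{\log2}{l_2}\Big)\ \ge\ \frac{l_1}{3}.
\]
Now let $n$ be at least the right side of \eqref{eq:oracle}. Then $np_{\min}\ge56\log32>192$, so (a) applies with $\varepsilon=1/4$. The first term of \eqref{eq:power} is at most $\beta/2$.

For the second term, we have $nI_t\ge8l_1$. Also $x_\delta\le2l_1$, since $1+2l_1\le e^{l_1}$. The second term is thus at most
\[
\exp\big(-t(4l_1-8l_1/3)\big)=\beta^{4/3}\le\beta/2 .
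\]

\medskip\noindent
\textbf{Part (c).} We have $I_0>0$ by Pinsker's inequality. Mixing $P$ with a law under which $\ell=1$ shows that $I_0<\infty$.

We use two standard facts \cite{veh}: $\mathsf D_t(P\|Q)$ increases to $\KL(P\|Q)$ as $t\downarrow0$, and it is weakly lower semicontinuous in $Q$. The feasible set in \eqref{eq:I} is weakly compact. For $c<I_0$, its subsets on which the objective is at most $c$ are therefore compact and nested, with empty intersection over $t>0$. One of them must be empty. Hence $I_t\to I_0$ as $t\downarrow0$.

For fixed $\varepsilon$ and small $t$, part (a) gives
\[
\limsup_{\delta\to0^+}\frac{n_{\min}(\delta,\beta)}{\log(1/\delta)}\le\frac1{(1-\varepsilon)(1-2\varepsilon)I_t},
\]
and the right side tends to $1/I_0$ as $\varepsilon,t\downarrow0$.

Conversely, fix a feasible $Q$ with $c_Q=\KL(P\|Q)+r\KL(P_C\|Q_C)<\infty$. Group the data into $n$ i.i.d.\ blocks of one labeled and $r$ unlabeled points. By Stein's lemma, the least probability of certifying under $Q$, among tests with power at least $1-\beta$ under $P$, is $e^{-n(c_Q+o(1))}$. This probability is positive for every $n$, because $P\ll Q$. So $\liminf n_\star/\log(1/\delta)\ge1/c_Q$. Optimizing over $Q$ and using $n_\star\le n_{\min}$ proves both limits.

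Finally, $1-\lambda(\ell_\rho-\alpha)$ is a nonnegative function of one block, with mean at most one under $Q$. By the Donsker--Varadhan inequality, its expected logarithm under $P$ is at most $c_Q$. Hence $g_\star(\rho)\le I_0$ for every $\rho$. \qed

\subsection{Proofs of Theorem~\ref{thm:sharp} and Example~\ref{ex}}\label{app:sharp}

\textbf{Theorem~\ref{thm:sharp}.} Fix $a>0$, and let each observation be zero with probability $a/(Kn_0)$ and one otherwise. Any feasible $(Q_k)$ in \eqref{eq:glr}, with means $\mu_k$, satisfies $\sum_kn_0(1-\mu_k)\ge a$.

Apply \eqref{eq:dv} with $u=1$. In a stratum without zeros, take $\nu=0$, which gives $n_0\KL(\hat P_k\|Q_k)\ge n_0(1-\mu_k)$. In a stratum with exactly one zero, take $\nu=1/\sqrt{n_0}$ and use $\log(1+\nu)\ge\nu-\nu^2/2$. This gives
\[
n_0\KL(\hat P_k\|Q_k)\ge n_0(1-\mu_k)-A,\qquad A=\tfrac12\log n_0+\tfrac12+\tfrac1{\sqrt{n_0}} .
\]
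So if there are exactly $j$ zeros, all in different strata, then $\Lambda(\theta)\ge a-jA$. As $K\to\infty$, the probability of this event tends to $e^{-a}a^j/j!$. The assumed tail bound therefore implies
\[
e^{-a}\frac{a^j}{j!}\le e^{-\gamma(a-jA)}\qquad\text{for all }a>0,\ j\ge1,
\]
the case $a\le jA$ being trivial. Choosing $a=j/(1-\gamma)$ gives $(1-\gamma)^{-j}(j/e)^j/j!\le e^{\gamma jA}$. Take $j$-th roots and let $j\to\infty$. By Stirling's formula, $1-\gamma\ge e^{-\gamma A}\ge e^{-A}$. \qed

\medskip\noindent
\textbf{Example~\ref{ex}.} With $n=17/\Delta$, consider the test that certifies when all labels agree with $f$ and the average of $f$ over the unlabeled cells is at most $1/2-3\Delta/4$. Under $P$, Hoeffding's inequality bounds its failure probability by $e^{-N\Delta^2/8}=e^{-17/8}<1/8$.

If $\E_Q[\ell]\ge1/2$, then either $Q(\ell\ne f(C))\ge\Delta/2$ or $\E_Q[f(C)]\ge1/2-\Delta/2$. The test certifies with probability at most $e^{-n\Delta/2}$ in the first case, and at most $e^{-17/8}$ in the second. Hence $n_\star\le17/\Delta$.

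For the lower bounds, note that any test with level $1/8$ and power $7/8$ requires a Kullback--Leibler divergence of at least $\frac34\log7>4/3$ between the two laws of its data.

\emph{(i)} Without the cells, each label contributes a divergence of at most $4\Delta^2$, so $n\ge K^2/3$. For the likelihood ratio with $w_k=1/K$, multiply each conditional law of $Z$ by $1/(1+2\Delta)$ and place the remaining mass at zero. This choice is feasible in \eqref{eq:glr}, so $\Lambda(1)\le n\log(1+2\Delta)\le2n/K$. Exceeding $K-1$ requires $n\ge K(K-1)/2$.

\emph{(ii)} We may assume that $n\le K/4$. Draw $f$ uniformly among the functions with $K/2-\sqrt K$ ones under the alternative, and among those with $K/2$ ones under the null. The cells have the same law in both cases. Given the cells, the labels reveal at most $n$ draws without replacement from the values of $f$.

At each draw, the conditional probabilities of a one differ by at most $4/(3\sqrt K)$, and the null probability lies in $[1/3,2/3]$. Each draw thus contributes a divergence of at most $\frac{16}{9K}\cdot\frac92=8/K$. By the chain rule, $8n/K\ge4/3$, that is, $n\ge K/6$. \qed

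\end{document}
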